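# A Quasi-Polynomial Approximation Scheme for Truncated Quadratic and Related Models on Planar Graphs with Unimodal Data Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study MAP estimation in planar random fields with unimodal unary potentials and truncated quadratic pairwise potentials. The edge weights, the truncation factor $M$ and the number of labels are arbitrary. Linear programming (LP) rounding and move making algorithms give a multiplicative bound of $O(\sqrt M)$ for this problem. We obtain the bound $1+\varepsilon$, for any fixed $\varepsilon>0$, in expected quasi-polynomial time. More generally, every edge may have its own non-decreasing penalty on the label difference, provided that doubling the difference increases the penalty by at most a constant factor. We also show that the LP relaxation has integrality gap $\Omega(M^{1/6})$ on such fields, so no guarantee measured against it can give our result. The algorithm cuts the field along paths on which the optimal labelling has a short approximate description. It finds these paths by calling itself with fewer labels.

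## 1 Introduction

Many problems in low-level vision ask for a labelling $f:V\to\{0,\dots,h-1\}$ of the $n$ vertices of a graph $(V,\mathcal E)$ that minimizes a Gibbs energy

$$Q(f)=\sum_{a\in V}\theta_a(f(a))+\sum_{(a,b)\in\mathcal E}\psi_{ab}(|f(a)-f(b)|).\tag{1}$$

In a *truncated convex model*, $\psi_{ab}(z)=w_{ab}\min\{d(z),M\}$ with $d$ convex. When $d$ and the unary potentials are quadratic, this is the weak membrane of Blake and Zisserman [3], a discrete form of the Mumford–Shah functional [5]. The graph is often planar, for example a 4-connected grid or a superpixel graph, and the weights often vary with the image contrast.

The potentials are given as tables of non-negative rationals, and unary potentials may also be infinite. For a fixed integer $D\ge2$ we assume the following.

- **(P)** Each $\psi_{ab}$ is non-decreasing, $\psi_{ab}(0)=0$, and $\psi_{ab}(2z)\le D\,\psi_{ab}(z)$. Here $\psi_{ab}(z)=\psi_{ab}(h-1)$ for $z\ge h$.
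- **(U)** $\theta_a(j)\le D\,(\theta_a(i)+\theta_a(k))$ whenever $i\le j\le k$.

The Potts, truncated linear and truncated quadratic models satisfy (P) with $D=4$, whatever the weights and truncation factors. Condition (U) holds for every unimodal potential (first non-increasing, then non-decreasing) and for sums of these. It therefore covers quadratic and robust denoising terms, missing data and interval constraints. Stereo matching costs generally violate it.

### 1.1 Related Work

Without truncation, convex models can be solved exactly by an st-MINCUT [12]. With truncation, Chekuri *et al.* [6] rounded the LP relaxation to obtain the bounds $2+\sqrt2$ for linear $d$ and $O(\sqrt M)$ for quadratic $d$. Kumar and Torr [15], building on [4, 11], matched both bounds by move making and asked how moves and rounding are related. Kumar and Dokania [14] extended the correspondence to a large class of rounding schemes. This line of work takes the LP bound as its target and makes no use of the shape of the graph.

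Planarity alone does not help, since general planar energies are inapproximable [16]. Baker's technique gives approximation schemes for maximizing non-negative potentials [22]. It does not directly apply to (1), because the edges it discards may cost far more than the optimum. Polynomial-time schemes are known for planar multiway cut [2] and, in bicriteria form, for planar bisection [10]. Planar multiway cut is an NP-hard special case of our problem [8]. In these cut problems an uncut edge has equal labels at its ends, whereas in (1) the labels vary between discontinuities. We know of no earlier constant bound for the truncated quadratic model on arbitrarily weighted planar graphs, even with quadratic unary potentials and quasi-polynomial time.

Our proof uses several known ideas:

- separators built from a random sample [1, 20, 21];
- path aggregation [7];
- decomposition by repeated sparse cuts and region growing [13, 17];
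- the Winnow update [19];
- joining two functions by a cut-off, as in the calculus of variations [9].

### 1.2 Our Results

**Theorem 1.** *Fix $D$. Given $\varepsilon\in(0,1/2]$ and a planar instance $I$ satisfying (P) and (U), a randomized algorithm returns a labelling $f$ with $Q(f)\le(1+\varepsilon)\min Q$. The guarantee always holds. The expected running time is $|I|^{(\log(nh)/\varepsilon)^{c}}$, where $|I|$ is the input length and $c$ depends only on $D$.*

Sections 2 and 3 prove Theorem 1. Section 4 shows that the LP relaxation has a gap of $\Omega(M^{1/6})$ on instances that the theorem covers.

## 2 Description of the Algorithm

Scale the potentials to integers and assume $h\ge2$. Fix $L=\lceil\log_2(nh)\rceil$ and $\delta=\varepsilon/(400DL)$ from the original input. From now on, $n$ and $h$ refer to the current recursive call. The notation $\tilde O(\cdot)$ hides a factor $(L/\varepsilon)^{O(1)}$, with constants depending only on $D$. In every call with $n\ge4$ we triangulate the graph by adding edges with $\psi\equiv0$.

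Extend each $\psi$ to real arguments by $\psi(z)=\psi(\lceil z\rceil)$. Then (P) gives

$$\psi(x+y)\le D(\psi(x)+\psi(y)),\qquad \psi(\lambda z)\le D\lambda^{\log_2D}\psi(z)\quad(\lambda\ge1).\tag{2}$$

For any $\varphi:V\to\mathbb R$, write $C(\varphi)=\sum_{(a,b)\in\mathcal E}\psi_{ab}(|\varphi(a)-\varphi(b)|)$.

The recursion needs a stronger statement than Theorem 1. A *reward* is a function $R(f)=\sum_aR_a(f(a))$ with non-negative integer terms and with values at most $4^L$.

**Theorem 2.** *Under the assumptions and within the time bound of Theorem 1, and given two rewards $R_1,R_2$, one can compute a list of finite-energy labellings with the following property. For every labelling $g$ of finite energy, some $f$ in the list satisfies $Q(f)\le(1+\varepsilon)Q(g)$ and $R_i(f)\ge(1-\varepsilon)R_i(g)$ for $i=1,2$.*

Theorem 1 is the case of zero rewards. Table 1 summarizes the algorithm. Its terms are defined in §2.1, and the parameter $\Lambda=\tilde O(1)$ is fixed in §3.4.

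| Step | Action |
|---|---|
| **Initialization** | If $n\le3$, list all finite-energy labellings and stop. Otherwise take as budgets $k$ the powers of two from 1 up to the first one exceeding every finite energy. |
| **Iteration** | For each budget, build a list of seams (§3). For each seam and each sketch with at most $10\Lambda+5$ split tests, solve the two subproblems recursively. Join every pair of returned labellings. |
| **Termination** | For each value of $(R_1,R_2)$, keep one labelling of least finite energy. |

Table 1: *The algorithm. Building the seams also calls the algorithm, with at most half the label range.*

### 2.1 Cutting along a Seam

Let $H$ be the least power of two with $H\ge h$. The *scales* are $1,2,4,\dots,H$. A *test* $(B,\{a,b\})$ consists of a scale $B<H$ and two distinct vertices. A labelling $g$ *splits* the test if $|g(a)-g(b)|\ge B$.

A *piece* is a simple path $v_0,\dots,v_\ell$ together with a scale $B$. For $j\ge1$, let $j^-$ be $j$ with its lowest non-zero binary digit cleared. If $B<H$, the tests of the piece are $(B,\{v_j,v_{j^-}\})$ for $1\le j\le\ell$. A piece of scale $H$ has no tests.

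A *seam* for budget $k$ consists of $\tilde O(1)$ pieces with vertex union $S$, a partition $V\setminus S=V_1\cup V_2$, a *zone* $Z\subseteq V$ and a function $\rho:V\to\mathbb Z_{\ge0}$, subject to two conditions.

- **(S1)** No edge joins $V_1$ to $V_2$. Moreover $|V_1|,|V_2|\le2n/3$ and $|Z|\le\delta n$.
- **(S2)** $\rho=0$ outside $Z$, $\rho\ge2LB$ on every piece of scale $B\ge2$, and $C(\rho)\le\delta k$.

**Sketches.** The *sketch* of $g$ lists the tests of the seam that $g$ splits. It also gives the labels of $g$ at the ends of those tests and at the first vertex of each piece.

Consider a vertex $v_j$ of a piece of scale $B$. Follow the indices $j,j^-,(j^-)^-,\dots$ until reaching 0 or an index whose test is split. This takes at most $L$ steps, each of which changes $g$ by at most $B-1$. The sketch therefore confines $g(v_j)$ to a known interval of radius $L(B-1)$. On pieces of scale 1 it determines $g$ exactly. The algorithm tries all candidate sketches and discards inconsistent ones.

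**The two subproblems.** Let $F$ be the union of the pieces of scale 1. Fix the labels on $F$ and delete $F$, absorbing each edge that leaves $F$ into the unary potential of its other end. Let $Q_0$ be the energy of the terms inside $F$. Put

$$Z'=Z\setminus F,\qquad W_1=V_1\cup(S\setminus F),\qquad W_2=V_2\cup Z'.$$

By (S2), $S\setminus F\subseteq Z'$. Hence $|W_i|\le3n/4$ and $W_1\cap W_2\subseteq Z'$.

The energy $Q_i$ consists of all terms inside $W_i$, with those touching $Z'$ multiplied by $D$. We add the intervals of the sketch as hard constraints on $S\setminus F$. Each new unary term is unimodal, and (U) is preserved by non-negative combinations. Both subproblems therefore satisfy (P) and (U). Subproblem $i$ collects rewards only on $V_i\setminus Z$.

**Joining.** Given finite-energy labellings $f_1,f_2$ of the subproblems, let $f$ take the fixed labels on $F$. Let it equal $f_2$ on $V_2$ and $f_1$ on $W_1\setminus Z'$. On $W_1\cap Z'$ put

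$$f(a)=\operatorname{median}\{f_1(a)-\rho(a),\ f_2(a),\ f_1(a)+\rho(a)\}.\tag{3}$$

### 2.2 Properties of the Algorithm

Write $Q_Z(g)$ for the sum of the terms of (1) that touch $Z$, and $R_{i,Z}(g)$ for the reward collected on $Z$.

**Lemma 3.** *The joined labelling satisfies $Q(f)\le Q_0+Q_1(f_1)+Q_2(f_2)+D\,C(\rho)$. If the sketch is that of $g$, then $Q_0+Q_1(g)+Q_2(g)\le Q(g)+2D\,Q_Z(g)$.*

*Proof.* On $S\setminus F$ the interval constraints give $|f_1-f_2|\le\rho$, so $f=f_2$ there. Every term touching $V_2$ is therefore paid by $Q_2(f_2)$.

The other terms, apart from those in $Q_0$, lie inside $W_1$. Those not touching $Z'$ are paid by $Q_1(f_1)$. The label (3) lies between $f_1(a)$ and $f_2(a)$, so (U) pays for the unary terms in $W_1\cap Z'$.

For an edge inside $W_1$, let $\Delta$ denote the absolute difference across it. If both ends are in $Z'$, then $\Delta f\le\max\{\Delta f_1+\Delta\rho,\ \Delta f_2\}$, because the median is 1-Lipschitz in the maximum norm. If exactly one end is in $Z'$, then $\rho$ vanishes at the other end, so $\Delta f\le\Delta f_1+\Delta\rho$. Now (2) gives the first claim.

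For the second claim, a term that does not touch $Z'$ is counted once, and any other term has total coefficient at most $2D$. ∎

The main work, carried out in Section 3, is to find a seam that suits an unknown labelling.

**Proposition 4.** *Suppose Theorem 2 holds for label sets $\{0,\dots,A\}$ with $A\le(h-1)/2$. For each budget $k$, one can compute polynomially many seams such that, for every finite-energy $g$ with $C(g)\le k$, one of them satisfies:*

- *$g$ splits at most $10\Lambda+5$ of its tests;*
- *$Q_Z(g)\le30\delta\,Q(g)$;*
- *$R_{i,Z}(g)\le15\delta\,R_i(g)$ for $i=1,2$.*

*The computation makes polynomially many calls with these smaller label sets and at most $n$ vertices. Its remaining expected time is $|I|^{\tilde O(1)}$.*

*Proof of Theorem 2.* We use induction on $h$, and for fixed $h$ on the depth of the recursion. Given $g$, take the least budget $k\ge Q(g)$, the seam from Proposition 4, and the sketch of $g$. Then $C(\rho)\le2\delta Q(g)$. This also holds when $Q(g)=0$, since $C(\rho)$ is then an integer smaller than 1.

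Suppose the two subproblems are solved with energy factor $\alpha\ge1$ and reward factor $\beta\le1$. By Lemma 3, some joined labelling satisfies

$$Q(f)\le\alpha(1+62D\delta)\,Q(g).$$

It agrees with $g$ on $F$ and with the subproblem solutions on $V_1\setminus Z$ and $V_2\setminus Z$. Hence $R_i(f)\ge\beta(1-15\delta)R_i(g)$. The depth is at most $\log_{4/3}n\le3L$, and our choice of $\delta$ gives $(1+62D\delta)^{3L}\le1+\varepsilon$ and $(1-15\delta)^{3L}\ge1-\varepsilon$. The termination step preserves these guarantees and keeps the lists polynomial in size.

A seam has $(nh)^{\tilde O(1)}$ candidate sketches, so each call makes $|I|^{\tilde O(1)}$ further calls. Each of these either reduces $n$ by a factor $3/4$ or halves $h-1$, and increases neither. The whole recursion has depth $O(L)$, and all numbers keep polynomial length. This gives the running time. ∎

## 3 Seam Construction

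We maintain a weight for each test, which estimates how likely the unknown labelling is to split it. Lemma 5 either shows that some weights are too high or realizes them by cheap functions. Lemma 6 turns these functions into paths whose tests have small total weight, together with cheap cut-offs. Lemma 7 selects a separator from the paths and is the only place where planarity is used.

Every random choice below succeeds with constant probability, and success can be checked. We repeat the choice until it succeeds.

### 3.1 Separating a Set of Pairs

**Lemma 5.** *Let $B<H$ be a scale, $U$ a non-empty set of vertex pairs and $p\in(0,1]$. With the calls allowed in Proposition 4, one can find one of the following.*

*(a) A family of $\tilde O(1)$ functions $\varphi:V\to\mathbb R$, each with $C(\varphi)=\tilde O(k/p)$, such that every $\{a,b\}\in U$ has $|\varphi(a)-\varphi(b)|\ge3B$ for one of them.*

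*(b) A non-empty set $U'\subseteq U$ such that every labelling $g$ with $C(g)\le k$ splits at most $p|U'|/2$ pairs of $U'$ at scale $B$.*

*Proof.* It suffices to obtain either (b), or (a) for a quarter of the pairs. We can then repeat $O(L)$ times on the remaining pairs.

Let $A=\lceil B/4\rceil$ and $\lambda=32k/(p|U|)$. Let $\nu(a)$ be the number of pairs containing $a$, so that $\nu(V)=2|U|\le n^2$. For $Y\subseteq V$, let $C_Y$ denote the cost of the edges inside $Y$. Call $\varphi:Y\to\{0,\dots,A\}$ *$\lambda$-sparse* if

$$\operatorname{bal}(\varphi):=\min\{\nu(\varphi=0),\ \nu(\varphi=A)\}>0\quad\text{and}\quad C_Y(\varphi)\le\lambda\operatorname{bal}(\varphi).$$

If a $\lambda$-sparse function exists, we can find an $O(L\lambda)$-sparse one. For $A=1$ this is the theorem of Leighton and Rao [17]: the least ratio of the capacity of a cut to the vertex weight of its lighter side can be approximated within $O(\log n)$ in polynomial time. For $A\ge2$ we have $A\le(h-1)/2$. We apply Theorem 2 on $Y$ with zero unary potentials and rewards $\nu(\varphi=0)$ and $\nu(\varphi=A)$. The list then contains a $3\lambda$-sparse function.

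**Decomposition.** Put $\eta=1/(16L)$, choose $J=O(L^2)$ with $(1+\eta)^J>n^2$, and put $s=A/(5J)$. Start with the single part $V$. Whenever the search finds an $O(L\lambda)$-sparse function $\varphi$ on a part $Y$, divide $Y$ as follows.

Replacing $\varphi$ by $A-\varphi$ if necessary, assume $\nu(\varphi<A/2)\le\nu(Y)/2$. Since $\nu(\varphi=0)\ge1$, some $j<J$ satisfies

$$\nu(\varphi\le2s(j+1))\le(1+\eta)\,\nu(\varphi\le2sj).$$

With $\tau=(2j+1)s$, divide $Y$ into $Y_-=\{\varphi\le\tau\}$ and its complement. Declare the vertices with $|\varphi-\tau|<s$ *unsafe*. Their weight is at most $\eta\,\nu(Y_-)$, and $\operatorname{bal}(\varphi)\le\nu(Y_-)\le\nu(Y)/2$.

A vertex of positive weight lies in $Y_-$ at most $2L$ times. Summing over all divisions gives $\sum\nu(Y_-)\le4L|U|$. Thus the unsafe vertices have total weight at most $|U|/4$, and the functions used have total cost $\tilde O(k/p)$.

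Let $U'$ be the set of pairs contained in a single final part.

**Case 1: $|U'|\ge|U|/2$.** Suppose $g$ splits $t_Y>0$ pairs inside a final part $Y$. Partition the integers into blocks of length $B$ with a random offset, and mark each block independently with probability $1/2$. Let $\varphi(a)$ be the minimum of $A$ and the distance from $g(a)$ to the marked blocks. Then $C_Y(\varphi)\le C_Y(g)$.

For a split pair $\{a,b\}$, the two labels lie in different blocks. With probability at least $1/8$, the block of $g(a)$ is marked, that of $g(b)$ is not, and $g(b)$ is at distance at least $A$ from all other blocks. Some outcome therefore has $\operatorname{bal}(\varphi)\ge t_Y/8$.

Since $Y$ admits no $\lambda$-sparse function, $t_Y\le8C_Y(g)/\lambda$. Summing over the parts gives at most $8k/\lambda=p|U|/4\le p|U'|/2$ split pairs. This is (b).

**Case 2: $|U'|<|U|/2$.** At least $|U|/4$ pairs have two safe ends in different parts. Give each edge a length $\ell_{ab}$, equal to the largest difference across it among the functions used on parts containing both its ends. Then $\sum\psi_{ab}(\ell_{ab})=\tilde O(k/p)$.

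A safe vertex $a$ is at distance at least $s$ from the outside of its final part. To see this, take a path from $a$ that leaves the part, and consider the first division that separates two of its vertices. At that moment the whole path lies in $Y$, and it contains a vertex on the other side of $\tau$ from $a$. Its length is therefore at least $|\varphi(a)-\tau|\ge s$.

Number the final parts in binary. If digit $i$ of the part of $a$ is 0, set $\varphi_i(a)=0$. Otherwise let $\varphi_i(a)$ be the minimum of $s$ and the distance from $a$ to the outside of its part. Each $\varphi_i$ changes by at most $\ell_{ab}$ across an edge. Two safe vertices in different parts differ by $s$ in some $\varphi_i$. Multiplying by $3B/s=\tilde O(1)$ and applying (2) gives (a) for these pairs. ∎

### 3.2 Paths and Cut-offs

**Lemma 6.** *Fix a scale $B<H$. Let $\varphi_1,\dots,\varphi_t$ be $t=\tilde O(1)$ functions with weights $p_i>0$ and $\sum_ip_iC(\varphi_i)=\tilde O(k)$. One can compute a reflexive symmetric relation $\sim_B$ on $V$, a stored simple path between any two related vertices, and numbers $z_B(a)\ge0$ with $z_B(V)=\tilde O(k)$, such that the following hold. Here $\Gamma_B(X)$ is the set of vertices related to some vertex of $X$.*

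*(i) Take edge-disjoint subpaths of a stored path, such that the ends of the $j$-th differ by at least $3B$ in $\varphi_{i_j}$. Then $\sum_jp_{i_j}\le1$.*

*(ii) For every $X\subseteq V$, one can compute $\chi:V\to[0,B]$ with $\chi=B$ on $X$, $\chi=0$ outside $\Gamma_B(X)$, and $C(\chi)\le z_B(\Gamma_B(X))$.*

*Proof.* We may assume $t\ge1$. Choose independent uniform shifts $\tau_i\in\{0,1/t,\dots,(t-1)/t\}$. For $\xi$ uniform in $[0,1/t]^t$, define the integer vector $\sigma(a,\xi)$ by

$$\sigma_i(a,\xi)=\lfloor\varphi_i(a)/B+\tau_i+\xi_i\rfloor.$$

The *states* of $a$ are the values that this vector takes with positive probability. Let $\omega(a)$ be their number. A coordinate has two possible values for at most one choice of its shift, and otherwise has one. Hence $\mathbb E_\tau\,\omega(a)\le(1+1/t)^t<3$. We also have

$$\Pr\nolimits_\xi[\sigma_i(a,\xi)\ne\sigma_i(b,\xi)]\le t\,|\varphi_i(a)-\varphi_i(b)|/B.\tag{4}$$

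Form a graph on the pairs $(a,\sigma)$, where $\sigma$ is a state of $a$. For each $(a,b)\in\mathcal E$, join every $(a,\sigma)$ to every $(b,\sigma')$ by an edge of length $\sum_{i:\sigma_i\ne\sigma'_i}p_i$. Let $a\sim_Bb$ if some state of $a$ is within distance 1 of some state of $b$, and store the projection of a witnessing walk. The lengths obey the triangle inequality on states, so repeated vertices can be removed without lengthening the walk.

Coordinate $i_j$ must change along the $j$-th subpath in (i). This proves (i).

For (ii), let $\operatorname{dist}(a,\sigma)$ be the distance to the set of all states of vertices of $X$. Choose $u$ uniformly in $(0,1)$ and put

$$\chi(a)=B\cdot\Pr\nolimits_\xi[\operatorname{dist}(a,\sigma(a,\xi))<u].$$

This equals $B$ on $X$ and vanishes outside $\Gamma_B(X)$.

Call $i$ *live at $a$* if $|u-\operatorname{dist}(a,\sigma)|\le tp_i$ for some state $\sigma$ of $a$. This has probability at most $2tp_i\,\omega(a)$. Suppose that, for some $\xi$, the event defining $\chi$ holds at exactly one end of an edge $(a,b)$. Then $u$ lies between the two distances. So the two states differ, and the heaviest coordinate in which they differ is live at $a$. By (4),

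$$|\chi(a)-\chi(b)|\le t\sum_{i\text{ live at }a}|\varphi_i(a)-\varphi_i(b)|.$$

By (2), there is $K=\tilde O(1)$ such that

$$\mathbb E_u\,\psi_{ab}(|\chi(a)-\chi(b)|)\le K\omega(a)\sum_ip_i\,\psi_{ab}(|\varphi_i(a)-\varphi_i(b)|).$$

Let $z_B(a)$ be twice the sum of the right-hand side over the neighbours $b$ of $a$. It does not depend on $X$. Markov's inequality over the shifts gives $z_B(V)=\tilde O(k)$. Only edges with an end in $\Gamma_B(X)$ contribute to $C(\chi)$, so Markov's inequality over $u$ gives (ii). ∎

### 3.3 Selecting a Separator

The first half of the next proof is the path aggregation argument of [7]. The second is a form of the Voronoi separator argument of [20, 21].

**Lemma 7.** *In a planar triangulation, suppose every vertex $a$ has a path $P_a$ to one of $r$ roots. One can find $O(\sqrt r\log n)$ of these paths whose removal leaves two sets of at most $2n/3$ vertices each, with no edge between them.*

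*Proof.* We may assume that each $P_a$ is simple and stops at its first root. We first build a spanning forest, with one tree per root, in which every path to a root is covered by $O(\log n)$ of the $P_a$.

Maintain disjoint, root-free *active* prefixes of the paths. Initially these are the single non-root vertices. Every non-root vertex outside the active prefixes has a pointer to a neighbour. After $j$ rounds, following pointers leads to a root or an active vertex, through vertices covered by at most $j$ of the paths.

In a round, extend each active prefix until its next vertex is a root or lies in another active prefix. Absorbed vertices lose their pointers, which preserves the invariant. Join each prefix to the prefix blocking it, if there is one. This graph has out-degree at most one, so it is 3-colourable. Deactivate a largest colour class, pointing each of its vertices to the next vertex of its path. The blocking prefixes remain active, so the invariant holds for $j+1$. After $O(\log n)$ rounds nothing is active, and the pointers form the required forest.

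Now consider the dual graph with the duals of the forest edges removed. It is connected and planar, has maximum degree three, and has cycle rank $r-1$. Deleting leaves and suppressing vertices of degree two leaves $O(r)$ vertices. By the planar separator theorem [18], its treewidth is $O(\sqrt r)$.

Assign each primal vertex to one incident face. We can then delete a set $\mathcal F_0$ of $O(\sqrt r)$ faces and group the remaining components into $\mathcal F_1$ and $\mathcal F_2$, each assigned at most $2n/3$ vertices. Let $S$ be the union of the forest paths from the corners of faces in $\mathcal F_0$ to their roots.

Let $\partial$ be the set of edges with exactly one incident face in $\mathcal F_1$. Every vertex has even degree in $\partial$. A non-forest edge of $\partial$ borders a face of $\mathcal F_0$. If a forest edge is in $\partial$, then by parity a non-forest edge of $\partial$ leaves the subtree below it. In both cases the ends of the edge lie in $S$.

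So each vertex outside $S$ has all its faces in $\mathcal F_1$ or all in $\mathcal F_2$. Adjacent vertices share a face, which gives the two sets. Finally, $S$ is covered by $O(\sqrt r\log n)$ of the $P_a$. ∎

### 3.4 Proof of Proposition 4

Give each test a weight $q$ and each vertex a weight $m$, all initially 1. The weights $q$ will always be powers of two, at most 1. We run $T=\lceil n^2L/\delta\rceil$ rounds, each of which produces one seam.

**Step 1: lowering the test weights.** For each scale $B<H$ and each power of two $p\in[1/n,1]$, apply Lemma 5 to the tests of scale $B$ and weight $p$, if there are any. If outcome (b) occurs, halve $q$ on $U'$ and restart the step. Once every outcome is (a), give weight $p$ to the functions found for $(B,p)$, and apply Lemma 6 at each scale $B<H$. At scale $H$, relate all pairs of vertices and store arbitrary simple paths.

**Step 2: sampling roots.** Let $\mu$ be the average of three probability distributions on $V$: the uniform one, the one proportional to $m$, and the one proportional to $\sum_Bz_B$. If $\sum_Bz_B$ vanishes, use the uniform distribution in its place. Sample $r$ roots from $\mu$.

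There are $O(n^3L)$ sets $\Gamma_{B/2}(\pi)$ in which $B\ge2$ and $\pi$ is a prefix of a stored path of scale $B$. By a union bound, with constant probability every such set that contains no root has $\mu$-measure $O(L/r)$.

**Step 3: routing each vertex to a root.** Start at a vertex $a$ with $B=H$. We maintain that the current vertex is $\sim_B$-related to a root.

If $B\ge2$, follow the stored path towards that root until the first vertex that is $\sim_{B/2}$-related to some root. Such a vertex exists, since the root itself qualifies. The vertices strictly before it, if any, form a piece $\pi$ of scale $B$. Continue from there with scale $B/2$. At $B=1$, the entire stored path is the last piece.

This defines a walk $P_a$ made of $O(L)$ pieces. For every piece $\pi$ of scale $B\ge2$, the set $\Gamma_{B/2}(\pi)$ contains no root, and so has measure $O(L/r)$.

**Step 4: forming the seam.** Apply Lemma 7, and take all pieces of the selected walks. There are $O(\sqrt rL^2)$ of them. Let $Z$ be the union of the sets $\Gamma_{B/2}(\pi)$ over the selected pieces of scale $B\ge2$. Then

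$$\mu(Z)=O(L^3/\sqrt r).$$

For each $B\ge2$, apply Lemma 6(ii) at scale $B/2$ to the union of the selected pieces of scale $B$, obtaining $\chi_{B/2}$. Put

$$\rho=\Big\lceil4L\max_{B\ge2}\chi_{B/2}\Big\rceil.$$

Then $\rho$ vanishes outside $Z$ and is at least $2LB$ on the pieces of scale $B\ge2$. By (2),

$$C(\rho)\le\tilde O(1)\sum_Bz_B(Z)\le\tilde O(k)\,\mu(Z).$$

The hidden factor does not depend on $r$. We can therefore fix $r=\tilde O(1)$ so that $C(\rho)\le\delta k$, $|Z|\le\delta n$ and $m(Z)\le\delta\,m(V)$. This gives (S1) and (S2).

Within a piece, group the tests by the lowest non-zero binary digit of $j$. The tests in one group span edge-disjoint subpaths. By Lemma 6(i), those with $q\ge1/n$ have total weight at most 1 in each group. The remaining tests of the piece have total weight at most 1. Hence the tests of the seam have total weight at most some $\Lambda=O(\sqrt rL^3)=\tilde O(1)$.

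**Step 5: raising the weights.** Replace $q$ by $\min\{1,2q\}$ on the tests of the seam, and double $m$ on $Z$.

**Analysis.** Each halving lowers $\sum q$ by at least $1/(2n)$, and each round raises it by at most $\Lambda$. So there are polynomially many restarts.

Fix $g$ with $C(g)\le k$, and consider

$$\Phi=\sum_{\text{all tests}}q+\sum_{\text{tests split by }g}\log_2(1/q).$$

It is non-negative and initially at most $n^2L\le T$. A halving lowers the first sum by $p|U'|/2$. By Lemma 5(b), it raises the second by at most the same amount.

Suppose $g$ splits $x$ tests of the current seam. At most $\Lambda$ of them have $q=1$. Step 5 therefore lowers the second sum by at least $x-\Lambda$, and it raises the first by at most $\Lambda$. Summing over the rounds shows that the average of $x$ is at most $2\Lambda+1$.

At the end, $m(V)\le n(1+\delta)^T$. So each vertex lies in the zone in at most $\log_2n+2\delta T\le3\delta T$ rounds. The average of $Q_Z(g)$ is thus at most $6\delta Q(g)$, and that of $R_{i,Z}(g)$ is at most $3\delta R_i(g)$.

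Each of these four quantities exceeds five times its bound in at most a fifth of the rounds. Some seam therefore meets all four requirements. ∎

## 4 Comparison with the LP Relaxation

The standard LP relaxation [6] chooses a distribution over labels for each vertex and a coupling of these distributions for each edge. It minimizes the expected energy.

**Proposition 8.** *For infinitely many $M$, there is a planar truncated quadratic model with unimodal unary potentials whose minimum energy is at least $M^{1/6}/8$ times its LP value.*

*Proof.* Let $t$ be even, $M=t^6$ and $h=3t^5$. Take vertices $a_0,\dots,a_{t^2/2}$. Join each consecutive pair by an edge of weight 1, and also by a path of $4t^3$ edges of weight $t$. Restrict the first vertex to labels below $t^5$ and the last to labels at least $2t^5$. All other unary potentials are zero.

The paths together have $2t^5$ edges. Give the $j$-th vertex along them the uniform distribution on $\{j,\dots,j+t^5-1\}$. Coupling by a unit shift costs $t$ per path edge. Across an edge of weight 1, the two distributions can be coupled to disagree with probability $4/t^2$. The LP value is therefore at most $2t^6+(t^2/2)(4/t^2)M=4t^6$.

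Now consider a labelling of finite energy. If any path edge is truncated, it costs $t^7$. Otherwise, let $z_i$ be the absolute label difference between $a_{i-1}$ and $a_i$. The $z_i$ sum to at least $t^5$, and those with $z_i\le t^3$ contribute at most $t^5/2$. Each remaining link costs at least $t^6+z_i^2/(4t^2)\ge t^2z_i$. The energy is thus at least $t^7/2$, and the ratio is at least $t/8$. ∎

## 5 Discussion

Kumar and Torr [15] showed that move making attains the known LP bounds for truncated convex models. On planar graphs with unimodal data terms, the LP is far from the limit of approximation. Its gap grows polynomially in $M$, while a factor of $1+\varepsilon$ is attainable in quasi-polynomial time. In particular, these problems are not APX-hard unless NP has randomized quasi-polynomial algorithms.

The exponent in our running time is large, and the algorithm is not a practical replacement for graph cuts. We have not obtained a polynomial-time scheme. We also leave open the case of arbitrary unary potentials, where the intermediate labels created by (3) may be expensive, and the case of convex functions $d$ that violate the doubling condition in (P).
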